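# Distinguishing two Hamiltonian spectra without time reversal has an explicit optimal cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ and $\nu$ be probability distributions on $[-1,1]$, and let $H$ be a large diagonal Hamiltonian whose entries are drawn independently from one of them. We determine, up to universal constants, the total evolution time needed to decide which one, given controlled access to $e^{-iHt}$ for $t\ge0$ only. The answer is an explicit formula in the Stieltjes transforms of $\mu$ and $\nu$. Escudero Gutiérrez, Lee and Zur (2026) and Allen et al. (2026) proved lower bounds for particular ensembles against the zero Hamiltonian.

Against the zero Hamiltonian, our formula reduces to a condition on the averaged T-matrix. From it we obtain the optimal time for certifying the zero Hamiltonian when the spectrum lies in a known compact set. The Heisenberg limit $1/\varepsilon$ is attained exactly for finite sets, time $1/\varepsilon^2$ is needed exactly for sets of positive measure, and every intermediate exponent occurs.

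We also show that separating two convex sets of spectra costs as much as separating their hardest pair of diagonal ensembles.

## 1 Introduction

Many protocols for learning and testing a Hamiltonian reach precision $\varepsilon$ in total evolution time $O(1/\varepsilon)$, the *Heisenberg limit*. Escudero Gutiérrez, Lee and Zur [ELZ26] and, independently, Allen, Caro, Chen, Gur and Lowe [ACC+26] showed that certification and locality testing need time $\Omega(1/\varepsilon^2)$ when the evolution cannot be reversed. Related bounds for discrete queries appear in [TW25, WCC26].

Both continuous-time proofs compare the zero Hamiltonian with a random diagonal Hamiltonian with independent entries, and the choice of distribution is delicate. As observed in [ELZ26], uniform entries in $\{-\varepsilon,\varepsilon\}$ are detected in time $O(1/\varepsilon)$. Their own distribution has the same mean and variance, yet needs time $\Omega(1/\varepsilon^2)$. In classical statistics, the Hellinger distance gives the cost of distinguishing any two distributions. This suggests a question.

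> *Which quantity plays the role of the Hellinger distance for forward Hamiltonian evolution?*

We identify this quantity, with a lower bound against all algorithms and a matching algorithm for every pair of distributions.

### 1.1 Our results

Let $\mathcal E_d(\mu)$ be the ensemble of diagonal $d\times d$ Hamiltonians with independent entries of law $\mu$. Let $T^*(\mu,\nu)$ be the infimum of the total evolution times that suffice to distinguish $\mathcal E_d(\mu)$ from $\mathcal E_d(\nu)$, with success probability $9/10$, for all large $d$. Our lower bounds for ensembles hold in every dimension. We allow controlled evolution, as does the continuous-time model of [ELZ26]. The symbol $\asymp$ denotes equality up to universal constants.

#### 1.1.1 The averaged T-matrix decides which ensembles are hard

Our first result treats the problem of [ELZ26] for an arbitrary distribution (Corollary 4.1).

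**Result 1.** *For every $\nu\ne\delta_0$,*
$$T^*(\delta_0,\nu)\asymp\inf\Big\{T:\ \sup_{\operatorname{Im}z=1/T}|\mathcal T_\nu(z)|\ge\frac1T\Big\},\qquad\text{where}\quad \mathcal T_\nu(z)=\int\frac{zh}{z-h}\,d\nu(h).$$

In scattering theory, $\mathcal T_\nu$ is the averaged T-matrix. Its imaginary part is a golden-rule decay rate and its real part is an energy shift. Thus an ensemble is hard precisely when both are small at every energy. Result 1 recovers the hardness of the ensemble of [ELZ26], and it explains why the smoothness of their bump function matters (Remark 4.2).

#### 1.1.2 Certification attains every exponent between one and two

Suppose that the spectrum of $H$ lies in a known compact set $S\subseteq[-1,1]$ containing $0$. Write $S_\gamma=S+[-\gamma,\gamma]$, let $|S_\gamma|$ be its length, and let $\|H\|_2^2=\operatorname{Tr}(H^2)/d$. The next result is proved as Corollary 4.3.

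**Result 2.** *For small $\varepsilon$ and $d\ge100/\varepsilon^2$, deciding whether $H=0$ or $\|H\|_2\ge\varepsilon$ takes time $\asymp1/\gamma$, where $\gamma$ solves $\gamma|S_\gamma|=\varepsilon^2$.*

The time is $O(1/\varepsilon)$ if and only if $S$ is finite, and $\Omega(1/\varepsilon^2)$ if and only if $|S|>0$. If $|S_\gamma|=\Theta(\gamma^{1-\alpha})$, it is $\Theta(\varepsilon^{-2/(2-\alpha)})$. For example, the hydrogen-like spectrum $\{0\}\cup\{-1/k^2:k\ge1\}$ gives $\Theta(\varepsilon^{-6/5})$.

The case $S=[-1,1]$ corresponds to the bounds of [ST25, ELZ26, ACC+26], and $S=\{0,1\}$ to analog search [FG98]. A point together with a short interval corresponds to search with coherent errors [ACC+26, Theorem 1.8].

#### 1.1.3 Diagonal ensembles are hardest for every convex spectral problem

Let $\mu_H$ be the empirical distribution of the eigenvalues of $H$. The following is an analogue of Le Cam's theorem on testing convex hypotheses [LC73]; see Corollary 4.4.

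**Result 3.** *Let $\mathcal M$ and $\mathcal N$ be convex, weakly compact sets of distributions. The optimal dimension-independent time for deciding whether $\mu_H$ is sufficiently close to $\mathcal M$ or to $\mathcal N$ is $\asymp\sup_{\mu\in\mathcal M,\,\nu\in\mathcal N}T^*(\mu,\nu)$.*

Here the eigenbasis of $H$ is arbitrary and unknown. For these problems, the strategy of [ELZ26, ACC+26] of using independent diagonal entries therefore loses only a constant factor.

#### 1.1.4 Our main technical result

Write $z=E+iy$ with $y>0$, and let $G_\mu(z)=\int(h-z)^{-1}d\mu(h)$. For $\sigma=(\mu+\nu)/2$ and $\gamma>0$, put
$$D(z)=(G_\mu-G_\nu)(z+i\gamma),\qquad w(z)=\operatorname{Im}G_\sigma(z+i\gamma),\qquad f=D/O.$$
Here $O$ is the outer (Szegő) function with $|O|^2=w$ on the real line:
$$O(z)=\exp\Big(\frac1{2\pi i}\int\Big(\frac1{x-z}-\frac{x}{1+x^2}\Big)\log w(x)\,dx\Big).$$
With $I$ ranging over bounded intervals and $dA$ denoting area, define
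$$R(\gamma)=\sup_z\frac{y|f(z)|^2}{w(z)}+\sup_I\frac1{|I|}\iint_{I\times(0,|I|)}\frac{y^2|f'(z)|^2}{w(z)}\,dA.\tag{1}$$

**Result 4.** *For all distributions $\mu\ne\nu$ on $[-1,1]$,*
$$T^*(\mu,\nu)\asymp\inf\{T:\ T\,R(1/T)\ge1\}.$$

The formal statement is Theorem 3.11. To our knowledge, no characterization valid for all distributions was known, even when $\mu=\delta_0$. As an example in which neither hypothesis is deterministic, we show that detecting a ripple of frequency $k$ and relative height $\delta\ge k^{-O(1)}$ on a flat band takes time $\Theta(k/\delta^2)$ (Corollary 4.5).

### 1.2 Technical overview

Both bounds pass through the squared norm $\kappa(\gamma)$ of a sesquilinear form on functions of a single eigenvalue. We call it the *sensitivity*, and show by Hardy space methods that $\kappa\asymp R$.

For the lower bound, we first add independent Cauchy noise of width $\gamma$ to each entry. A forward algorithm with $\gamma T\ll1$ does not notice, because averaging over the noise only shifts the energies by $-i\gamma$. This is the identity behind Lloyd's model of disorder [Llo69].

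We then interpolate between the two ensembles and bound the derivative of a purification, as in noisy metrology [EMD11]. The derivative is a sum of Toeplitz operators, one for each entry, applied to the final state. Unitarity makes the summands exactly orthogonal, much as in the O'Donnell–Servedio inequality for decision trees [OS07]. Each summand is controlled by the time spent querying that entry. We measure this time with the kernel $\min(s,t)$, which is also central in [ACC+26].

For the upper bound, a control qubit selects one of two weak pulse sequences, applied to many copies of the system. Its coherence is the exponential of a linear functional of $\mu_H$, in the manner of the Feynman–Vernon influence functional [FV63]. The phase of this Ramsey experiment is given by the same form that defines $\kappa$. Linearity permits a minimax argument, and a theorem of Belovs and Yolcu [BY23] converts expected query time into worst-case time.

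### 1.3 Future directions

Our algorithm uses arbitrarily short queries, and we do not bound its gate count. Can it be made efficient?

The upper bound for ensembles needs $d$ to be large, and the true cost can be higher in small dimension (Remark 4.2). Is there a formula that is uniform in $d$? It would also be interesting to find the analogue of (1) when a limited amount of backward evolution is available.

## 2 Preliminaries

### 2.1 Notation

We write $\lesssim$ for inequality up to a universal constant. Inner products are conjugate-linear in the first argument.

**Measures.** Let $\hat\lambda(t)=\int e^{-iht}d\lambda(h)$. Let $\lambda^\gamma$ be the convolution of $\lambda$ with the Cauchy density $\gamma/(\pi(h^2+\gamma^2))$, and set $\lambda^0=\lambda$. Then $\widehat{\lambda^\gamma}(t)=e^{-\gamma|t|}\hat\lambda(t)$. For real $\lambda$, the density of $\lambda^\gamma$ is $\pi^{-1}\operatorname{Im}G_\lambda(E+i\gamma)$.

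**Polynomials.** For a finite sum $q(h)=\sum_{t\in\mathbb R}q_te^{-iht}$, put
$$[q]_+=\tfrac12q_0+\sum_{t>0}q_te^{-iht},\qquad[q]_-=q-[q]_+.$$
Note that $\overline{[q]_+}=[\bar q]_-$. A *forward polynomial* is such a sum with all frequencies $t\ge0$. For a forward polynomial $p$, let $p_{>u}=\sum_{t>u}p_te^{-iht}$ and
$$L_p(h)=\int_0^\infty|p_{>u}(h)|^2du=\sum_{s,t}\min(s,t)\,\bar p_sp_t\,e^{-ih(t-s)}.$$
This is the half-plane version of the local Dirichlet integral [RS91].

### 2.2 Problem and access model

The unknown $H$ acts on $\mathbb C^d$ and has operator norm at most $1$. An algorithm acts on $\mathcal W\otimes\mathbb C^d$, where $\mathcal W$ is a finite-dimensional workspace. It starts in a fixed state and alternates fixed unitaries with finitely many queries $e^{-it_jC_j\otimes H}$, where $t_j\ge0$ and $C_j$ is a projection on $\mathcal W$. It accepts according to a final projection $\Pi$. Its *total evolution time* is $T=\sum_jt_j$.

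Adaptive experiments reduce to this model by deferred measurement [ELZ26, Section 2.3.1]. For traceless $H$, controlled queries can be simulated by uncontrolled ones to arbitrary accuracy without extra evolution time [OKTM23].

If $\psi_j$ is the state just before query $j$, the *Las Vegas time* is $\mathrm{LV}(H)=\sum_jt_j\|C_j\psi_j\|^2$. We recall the following conversion with its proof.

**Lemma 2.1** (Belovs and Yolcu [BY23, Section 7.4]). *Fix an algorithm with rational query durations, and a rational $T>0$. There is an algorithm of total evolution time $T$ whose acceptance probability, on every $H$, is within $2\sqrt{\mathrm{LV}(H)/T}$ of the original one.*

*Proof.* Split the queries into steps of a common length $\delta$ such that $K=T/\delta$ is an integer. Let $\xi$ and $\psi$ be the initial and final states. Put $v=\bigoplus_jC_j\psi_j$, with one slot for each step, so that $\|v\|^2=\mathrm{LV}(H)/\delta$.

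Replace query $j$ by the exchange of the range of $C_j$ with slot $j$. The resulting unitary does not depend on $H$, and it maps $\xi\oplus e^{-i\delta H}v$ to $\psi\oplus v$. Alternating $K$ queries on the slots with this unitary, applied to successive copies of $\xi$, maps $K^{-1/2}(\xi^{\oplus K}\oplus v)$ to $K^{-1/2}(\psi^{\oplus K}\oplus v)$. Omitting $v$ at both ends causes an error of norm at most $2\|v\|/\sqrt K$. ∎

### 2.3 Useful facts

Let $\mathcal H^2$ be the Hardy space of the upper half-plane, with $\|u\|^2=\int|u(E)|^2dE$. We use the following standard facts; for the first three, see [Gar81, Lax59].

- **(F1)** We have $\sup_u|u(z)|^2/\|u\|^2=1/(4\pi y)$ and $\|u\|^2=4\iint|u'|^2y\,dA$.
- **(F2)** (Beurling–Lax.) If $O\in\mathcal H^2$ is outer, the functions $e^{itz}O(z)$ with $t\ge0$ span a dense subspace of $\mathcal H^2$.
- **(F3)** (Carleson.) For a positive measure $m$ on the half-plane, $\sup_u\int|u|^2dm/\|u\|^2\asymp\sup_Im(I\times(0,|I|))/|I|$.
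- **(F4)** For $g\ge0$ and a positive measure $\lambda$, the kernels $\int_0^{\min(s,t)}g$, $\int_{\max(s,t)}^\infty g$ and $\hat\lambda(t-s)$ are positive semidefinite whenever finite. So are their products.

## 3 The sensitivity determines the distinguishing time

In this section we prove Result 4. We define the sensitivity and compute it, and then prove the lower and upper bounds in terms of it.

### 3.1 The sensitivity

For $\gamma\ge0$ and forward polynomials $a,p$, define
$$N_\gamma(a)=\int|a|^2d\sigma^\gamma,\qquad W_\gamma(p)=\int L_p\,d\sigma^\gamma,\qquad B_\gamma(a,p)=\int[\bar ap]_+\,d(\mu^\gamma-\nu^\gamma).$$
As forms in the coefficients, their kernels are $e^{-\gamma|t-s|}$ times, respectively,
$$\hat\sigma(t-s),\qquad\min(s,t)\,\hat\sigma(t-s),\qquad\mathbf 1_{t>s}\,(\hat\mu-\hat\nu)(t-s).\tag{2}$$
All three kernels are continuous, and $B_\gamma(a,1)=0$.

**Definition 3.1.** For $\gamma>0$, the *sensitivity* $\kappa(\gamma)$ is the least constant such that
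$$|B_\gamma(a,p)|^2\le\kappa(\gamma)\,N_\gamma(a)\,W_\gamma(p)\quad\text{for all }a,p.$$
We set $\tau(\mu,\nu)=\inf\{1/\gamma:\kappa(\gamma)\ge\gamma\}$.

**Lemma 3.2.** *The function $\kappa$ is nonincreasing. Hence, for $0<c\le1\le C$, the bound $\kappa(\gamma)\ge c\gamma$ implies $\tau\le1/(c\gamma)$, and the bound $\kappa(\gamma)\le C\gamma$ implies $\tau\ge1/(C\gamma)$.*

*Proof.* Let $\gamma'>\gamma$, and let $\xi$ be Cauchy of width $\gamma'-\gamma$. Each of the three forms at $\gamma'$ is the expectation of the same form at $\gamma$, evaluated on $a(\cdot+\xi)$ and $p(\cdot+\xi)$. Cauchy–Schwarz gives $\kappa(\gamma')\le\kappa(\gamma)$. ∎

### 3.2 The sensitivity has a closed form

Fix $\gamma>0$, and let $D,w,O,f$ be as in Section 1.1.4. On the real line, $w$ lies between two positive multiples of $(1+E^2)^{-1}$, so $O$ is well defined and belongs to $\mathcal H^2$. Also, $(1+|z|^2)|D(z)|$ is bounded on the closed half-plane.

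Put $\alpha(z)=\overline{a(\bar z)}$ and $\beta(z)=\overline{p(\bar z)}$. These are combinations of the functions $e^{itz}$ with $t\ge0$, and
$$N_\gamma(a)=\frac1\pi\int|\alpha|^2w\,dE,\qquad W_\gamma(p)=\frac2\pi\iint|\beta'|^2w\,dA,\qquad B_\gamma(a,p)=\frac1{2\pi i}\int\alpha\bar\beta D\,dE.$$
The first identity is the definition. The second follows from $\int e^{-iEu}w(E+iy)\,dE=\pi\hat\sigma(u)e^{-(\gamma+y)|u|}$ and $\int_0^\infty st\,e^{-(s+t+|t-s|)y}dy=\frac12\min(s,t)$. The third is Fourier inversion applied to
$$D(E)=i\int_0^\infty e^{iEt}e^{-\gamma t}(\hat\mu-\hat\nu)(t)\,dt.\tag{3}$$
Therefore
$$8\kappa(\gamma)=\sup_{\alpha,\beta}\frac{\big|\int\alpha\bar\beta D\,dE\big|^2}{\|\alpha O\|^2\iint|\beta'|^2w\,dA}.\tag{4}$$

We may let $\beta$ range over the class $\mathcal F$ of functions $\int_0^\infty e^{itz}d\lambda(t)$ with $\int(1+t)\,d|\lambda|<\infty$. Indeed, the identities above persist by Fubini. Truncating and discretizing $\lambda$ then approximates the forms, by (2) and dominated convergence.

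Finally, for $\zeta$ with $\operatorname{Im}\zeta=\eta>0$, the Poisson formula and the monotonicity of $w(E+iy)/y$ in $y$ give
$$\int\frac{w(E+iy)}{|E+iy-\bar\zeta|^2}\,dE=\frac{\pi\,w(\zeta+2iy)}{y+\eta}\le\frac{2\pi w(\zeta)}{\eta}.\tag{5}$$

**Lemma 3.3.** *For all $z$, we have $y|f(z)|^2\le16\kappa(\gamma)w(z)$ and $|D(z)|\le4\sqrt{\kappa(\gamma)/y}\;w(z)$. In particular,*
$$\kappa(\gamma)\le\frac\gamma{64}\quad\Longrightarrow\quad|G_\mu-G_\nu|\le\tfrac12\operatorname{Im}G_\sigma\ \text{ on the line }\operatorname{Im}z=2\gamma.\tag{6}$$

*Proof.* Take $\beta(z)=(z-\bar\zeta)^{-1}\in\mathcal F$ and write $u=\alpha O$. By Cauchy's formula, the numerator in (4) is $4\pi^2|u(\zeta)f(\zeta)|^2$. By (5),
$$\iint|\beta'|^2w\,dA\le\frac{2\pi w(\zeta)}\eta\int_0^\infty\frac{dy}{(y+\eta)^2}=\frac{2\pi w(\zeta)}{\eta^2}.$$
Optimizing over $u$ by (F1) and (F2) gives the first bound. Jensen's inequality gives $|O(z)|^2\le w(z)$, and hence the second. Taking $y=\gamma$ gives (6). ∎

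**Lemma 3.4.** *We have $\kappa(\gamma)\asymp R(\gamma)$.*

*Proof.* Fix $\alpha$ and put $F=\alpha D$. We first show that
$$\sup_{\beta\in\mathcal F}\frac{|\int F\bar\beta\,dE|^2}{\iint|\beta'|^2w\,dA}\asymp\iint\frac{y^2|F'|^2}{w}\,dA.\tag{7}$$
This is a weighted Bergman projection estimate of Békollé type [Bek82], and we give a direct proof.

The Littlewood–Paley identity $\int F\bar\beta\,dE=4\iint F'\overline{\beta'}\,y\,dA$ holds for $\beta=e^{itz}$ by taking Fourier transforms, and for $\beta\in\mathcal F$ by Fubini. Cauchy–Schwarz then gives $\lesssim$ in (7).

For the converse, let $Q$ be a compact subset of the open half-plane. Put $g=\mathbf 1_Q\,yF'/w$ and $J=\iint|g|^2w\,dA$, and take
$$\beta(z)=-\frac12\iint\frac{\eta\,g(\zeta)}{(z-\bar\zeta)^2}\,dA(\zeta)\in\mathcal F.$$
Cauchy's formula gives $\int F\bar\beta\,dE=-\pi iJ$. Since $\iint\eta^{1/2}|z-\bar\zeta|^{-3}dA(\zeta)=\pi y^{-1/2}$, Cauchy–Schwarz gives
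$$|\beta'(z)|^2\le\pi y^{-1/2}\iint\frac{\eta^{3/2}|g(\zeta)|^2}{|z-\bar\zeta|^3}\,dA(\zeta).$$
By (5),
$$\iint\frac{y^{-1/2}w(z)}{|z-\bar\zeta|^3}\,dA(z)\le\frac{2\pi w(\zeta)}\eta\int_0^\infty\frac{y^{-1/2}}{y+\eta}\,dy=2\pi^2\eta^{-3/2}w(\zeta).$$
Hence $\iint|\beta'|^2w\,dA\le2\pi^3J$, and the supremum in (7) is at least $J/(2\pi)$. Letting $Q$ exhaust the half-plane proves (7).

Now $F=uf$ with $u=\alpha O$. By (4), (7), (F2) and Fatou's lemma,
$$\kappa(\gamma)\asymp\sup_{u\in\mathcal H^2,\ \|u\|=1}\iint\frac{y^2|u'f+uf'|^2}{w}\,dA.$$
Let $R_1$ and $R_2$ be the two terms of (1). By (F1), the integral with $u'f$ alone is at most $R_1/4$. By (F3), the supremum with $uf'$ alone is $\asymp R_2$. The triangle inequality gives $\kappa\lesssim R_1+R_2$ and $R_2\lesssim\kappa+R_1$. Finally, $R_1\le16\kappa$ by Lemma 3.3. ∎

### 3.3 No algorithm is faster

Fix an algorithm of total evolution time $T$. On the input $\operatorname{diag}(h)$, its final state has the form
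$$\psi(h)=\sum_{\mathbf t\in\Lambda^d}c_{\mathbf t}\,e^{-i\mathbf t\cdot h}$$
for a finite set $\Lambda\subset[0,T]$. This is a unit vector for every $h\in\mathbb R^d$, so
$$\sum_{\mathbf t-\mathbf s=\mathbf u}\langle c_{\mathbf s},c_{\mathbf t}\rangle=0\qquad\text{for every }\mathbf u\ne0.\tag{8}$$

**Lemma 3.5** (Cauchy noise is invisible). *Adding independent Cauchy variables of width $\gamma$ to the entries of any $h$ changes the acceptance probability by at most $4\gamma T$.*

*Proof.* Let $\xi$ be the noise and put $e=\psi(h+\xi)-\psi(h)$. All frequencies are nonnegative, so $\mathbb E\,\psi(h+\xi)=\psi(h-i\gamma\mathbf 1)$. The latter state arises by multiplying query $j$ by the contraction $e^{-\gamma t_jC_j}$. Telescoping gives $\|\mathbb Ee\|\le\gamma T$.

Since $\psi(h+\xi)$ and $\psi(h)$ are unit vectors, $\mathbb E\|e\|^2=-2\operatorname{Re}\langle\psi(h),\mathbb Ee\rangle\le2\gamma T$. The acceptance probability changes by $2\operatorname{Re}\langle\Pi\psi(h),\mathbb Ee\rangle+\mathbb E\|\Pi e\|^2$, and the claim follows. ∎

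For an entry $x\in\{1,\dots,d\}$, define
$$L_x(h)=\sum_{\mathbf s,\mathbf t}\min(s_x,t_x)\langle c_{\mathbf s},c_{\mathbf t}\rangle e^{-i(\mathbf t-\mathbf s)\cdot h}.$$
This is the sum of $L_p(h_x)$ over the coordinates $p$ of $\psi$, viewed as functions of $h_x$.

**Lemma 3.6** (The entries share the time). *For every $h\in\mathbb R^d$, we have $\sum_xL_x(h)\le T$.*

*Proof.* Write $\min(s_x,t_x)=\frac12(s_x+t_x-|t_x-s_x|)$. The last term contributes nothing, by (8). Thus $L_x=\operatorname{Re}\langle\psi,i\partial_{h_x}\psi\rangle$. The derivative of $\psi$ in the direction $\mathbf 1$ has norm at most $\sum_jt_j=T$. ∎

**Lemma 3.7.** *In every dimension, the acceptance probabilities on $\mathcal E_d(\mu)$ and $\mathcal E_d(\nu)$ differ by $\lesssim\sqrt{T/\tau(\mu,\nu)}$.*

*Proof.* Let $\gamma=128/\tau$. Then $\kappa(\gamma)\le\kappa(2/\tau)<\gamma/64$. By (6), for every $r\in[0,1]$,
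$$\rho_r:=r\mu^{2\gamma}+(1-r)\nu^{2\gamma}\ \ge\ \tfrac34\sigma^{2\gamma}.$$
Let $P(r)$ be the acceptance probability when the entries are drawn independently from $\rho_r$. We bound $P'(r)$.

Let $V\subset L^2(\rho_r)$ be the span of the functions $e_t=e^{-iht}$ with $t\in\Lambda$. Define $A:V\to V$ by $\langle a,Ap\rangle=B_{2\gamma}(a,p)$. Since $\kappa(2\gamma)\le\gamma/64$,
$$\|Ap\|^2\le\frac{16}9\cdot\frac\gamma{64}\int L_p\,d\rho_r=\frac\gamma{36}\int L_p\,d\rho_r.\tag{9}$$
Regard the function $\psi$ as a unit vector $\Psi\in(\mathcal W\otimes\mathbb C^d)\otimes V^{\otimes d}$, and let $A_x$ be $A$ acting on factor $x$. We have
$$\frac{d}{dr}\int\bar ap\,d\rho_r=B_{2\gamma}(a,p)+\overline{B_{2\gamma}(p,a)}=\langle a,(A+A^\dagger)p\rangle.$$
The product rule therefore gives $P'(r)=2\operatorname{Re}\langle\Pi\Psi,\sum_xA_x\Psi\rangle$.

The vectors $A_x\Psi$ are pairwise orthogonal. Indeed, by (2), $\langle e_s,Ae_t\rangle=\ell(t-s)$ for a function $\ell$ with $\ell(0)=0$. For $x\ne x'$,
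$$\langle A_x\Psi,A_{x'}\Psi\rangle=\sum_{\mathbf s,\mathbf t}\langle c_{\mathbf s},c_{\mathbf t}\rangle\,\overline{\ell(s_x-t_x)}\,\ell(t_{x'}-s_{x'})\prod_{j\ne x,x'}\hat\rho_r(t_j-s_j).$$
The weight depends only on $\mathbf t-\mathbf s$ and vanishes at $0$, so the sum is zero by (8).

Apply (9) to each coordinate of $\psi$, with the other entries fixed, and integrate over those entries. Together with Lemma 3.6, this gives
$$\Big\|\sum_xA_x\Psi\Big\|^2=\sum_x\|A_x\Psi\|^2\le\frac\gamma{36}\,\mathbb E\sum_xL_x\le\frac{\gamma T}{36}.$$
Thus $|P(1)-P(0)|\le\frac13\sqrt{\gamma T}$. By Lemma 3.5, removing the noise at both endpoints costs at most $16\gamma T$. A difference of probabilities is at most $1$, so the lemma follows. ∎

### 3.4 Ramsey experiments are fast enough

Fix $\gamma>0$. To a pair of forward polynomials we associate the functions
$$\phi=2\operatorname{Im}[\bar ap]_+,\qquad v=|a|^2+\gamma(L_a+L_p).\tag{10}$$
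The first will be the phase of an experiment, and the second will bound its decoherence and its cost. We begin by removing the Cauchy smoothing from the definition of $\kappa$.

**Lemma 3.8.** *If $\kappa(\gamma)\ge\gamma$, there are $a,p$ with rational frequencies such that*
$$\int\phi\,d(\mu-\nu)>\frac14\int v\,d(\mu+\nu).$$

*Proof.* Put $X(a)=N_0(a)+\gamma W_0(a)$ and $Y(p)=\gamma W_0(p)$. Suppose for contradiction that $|B_0(a,p)|^2\le\frac14X(a)Y(p)$ for all $a,p$.

Cut $[0,\infty)$ into intervals $J=[u_J,u'_J)$ at the points of a Poisson process of rate $\gamma$. Let $a_J=\sum_{t\in J}a_te^{-ih(t-u_J)}$, and define $p_J$ likewise. Two frequencies $s\le t$ lie in the same interval with probability $e^{-\gamma(t-s)}$. Hence, by (2),
$$\mathbb E\sum_JB_0(a_J,p_J)=B_\gamma(a,p),\qquad\mathbb E\sum_JN_0(a_J)=N_\gamma(a).$$

Given that $s$ and $t$ lie in the same interval, $\min(s,t)-u_J$ has mean $k(s,t)=\int_0^{\min(s,t)}e^{-\gamma u}du$. So $\mathbb E\sum_JW_0(p_J)$ is the form $W_\gamma(p)$ with $\min(s,t)$ replaced by $k(s,t)$. By (F4), the kernels
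$$\min(s,t)-k(s,t)\qquad\text{and}\qquad(1-\gamma k(s,t))\,e^{-\gamma|t-s|}=e^{-\gamma\max(s,t)}$$
are positive semidefinite. Taking products as in (F4) gives
$$\mathbb E\sum_JW_0(p_J)\le W_\gamma(p),\qquad\gamma\,\mathbb E\sum_JW_0(a_J)\le N_\gamma(a).$$
Cauchy–Schwarz now yields $|B_\gamma(a,p)|^2\le\frac\gamma2N_\gamma(a)W_\gamma(p)$, contradicting $\kappa(\gamma)\ge\gamma$.

Thus some pair has $2\sqrt{XY}<4|B_0|$. Replacing $(a,p)$ by $(ca,e^{i\vartheta}p/c)$ for suitable $c>0$ and $\vartheta$, we obtain $X+Y<4\operatorname{Im}B_0$. This is the claimed inequality, because $\int\phi\,d(\mu-\nu)=2\operatorname{Im}B_0$ and $\int v\,d(\mu+\nu)=2(X+Y)$. By continuity of the kernels, the frequencies can be taken rational. ∎

The *coherence* of a qubit is $\langle\sigma_X\rangle+i\langle\sigma_Y\rangle$, where $\sigma_X,\sigma_Y$ are Pauli matrices.

**Lemma 3.9** (The experiment). *Given $a,p$, an intensity $s>0$ and an integer $m$, there is an algorithm that prepares a qubit with coherence*
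$$\exp\Big(-s\int(|a|^2+i\phi)\,d\mu_H\Big)+O(1/m)$$
*in Las Vegas time $\frac s2\int(L_a+L_p)\,d\mu_H+O(1/m)$. The error terms are uniform in $H$ and $d$.*

*Proof.* Let $t_1>\dots>t_n=0$ include all frequencies of $a$ and $p$, and let $\eta=\sqrt{s/m}$. A *probe* consists of a flag qubit in the state $|0\rangle$ and a copy of $\mathbb C^d$ that is maximally entangled with a reference. For a polynomial $g$ with these frequencies, do the following for $j=1,\dots,n$:

1. Apply $\exp\big(\eta(g_{t_j}|1\rangle\langle0|-\bar g_{t_j}|0\rangle\langle1|)\big)$ to the flag.
2. If $j<n$, evolve the probe for time $t_j-t_{j+1}$, controlled on the flag.

On an eigenvector of energy $h$, expanding in $\eta$ shows that the flag ends in the state
$$\big(1-\eta^2[|g|^2]_+(h)+O(\eta^4)\big)|0\rangle+\big(\eta g(h)+O(\eta^3)\big)|1\rangle.$$
During query $j$, the flag is raised with probability $\eta^2|g_{>t_{j+1}}(h)|^2+O(\eta^4)$. The Las Vegas time is therefore $\eta^2L_g(h)+O(\eta^4)$.

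Now take a control qubit in the state $|+\rangle$ and $m$ probes. Use $g^{(0)}=(p-a)/\sqrt2$ or $g^{(1)}=(p+a)/\sqrt2$ on all probes, according to the control. At energy $h$, the two flag states have inner product
$$1+\eta^2\Big(\overline{g^{(0)}}g^{(1)}-[|g^{(0)}|^2]_--[|g^{(1)}|^2]_+\Big)+O(\eta^4).$$
The expression in parentheses equals $-|a|^2+[\bar pa]_--[\bar ap]_+=-|a|^2-i\phi$. The coherence is obtained by averaging this inner product over $h\sim\mu_H$ and raising the result to the power $m$. The cost follows from $L_{g^{(0)}}+L_{g^{(1)}}=L_a+L_p$. ∎

We state the algorithm directly for convex families.

**Lemma 3.10.** *Let $\mathcal M,\mathcal N$ be nonempty, convex and weakly compact sets of distributions, and suppose that $\kappa(\gamma)\ge\gamma$ for every pair in $\mathcal M\times\mathcal N$. Then there are weakly open sets $U_+\supseteq\mathcal M$ and $U_-\supseteq\mathcal N$ with the following property. In every dimension, an algorithm of total evolution time $\lesssim1/\gamma$ decides whether $\mu_H\in U_+$ or $\mu_H\in U_-$, with success probability at least $0.92$.*

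*Proof.* **Choosing the pulses.** Finite sums of the pairs $(\phi,v)$ in (10), with rational frequencies, form a convex cone. By Lemma 3.8, for each $(\mu,\nu)$ the quantity
$$\int\phi\,d(\mu-\nu)-\frac14\int v\,d(\mu+\nu)$$
is unbounded above on this cone. It is linear in $(\phi,v)$, and it is affine and continuous on the compact convex set $\mathcal M\times\mathcal N$. By the minimax theorem [Sio58], a single element of the cone makes it at least $4$ for all pairs.

Fix this element, and put $V(\lambda)=\int v\,d\lambda$ and $\theta(\lambda)=\int\phi\,d\lambda-b$. For a suitable $b\in\mathbb R$, the open sets
$$U_\pm=\{\lambda:\ \pm\theta(\lambda)>1+V(\lambda)/4\}$$
contain $\mathcal M$ and $\mathcal N$, respectively. It remains to find the sign of $\theta=\theta(\mu_H)$.

Run Lemma 3.9 for all summands of $(\phi,v)$ with a common control qubit, and apply a phase gate of angle $sb$. As $m\to\infty$, the coherence tends to $e^{-s\omega}$, where $\operatorname{Im}\omega=\theta$ and $0\le\operatorname{Re}\omega\le V(\mu_H)$. Under the promise, $1<|\omega|\le5|\theta|$, and the limiting Las Vegas time is at most $sV(\mu_H)/(2\gamma)\le2s|\omega|/\gamma$. Also, $|\omega|\le\omega_{\max}$ for a known number independent of $H$. We first analyze these limiting experiments.

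**Finding the scale.** If $s$ is drawn from the exponential law of mean $r$, the coherence is $1/(1+r\omega)$. Put $x=r|\omega|$. Since $|1+r\omega|\ge\max(1,x)$, measuring $\sigma_X$ gives $-1$ with probability at most $x/2$, and with probability at least $1/4$ when $x\ge2$.

Start with $r=1/(100\,\omega_{\max})$, and multiply $r$ by $5/4$ after each outcome $+1$. Stop at the first outcome $-1$, or when $r\ge100$. The probability of stopping with $x<1/100$ is at most $1/40$. The probability of reaching $x>40$ is at most $(3/4)^{13}<1/40$. The expected sum of $x$ over all rounds is at most $10+\frac52\sum_{j\ge0}(15/16)^j=50$.

**Reading the sign.** At the final value of $r$, we have $\langle\sigma_Y\rangle=-r\theta/|1+r\omega|^2$. If $1/100\le x\le40$, its modulus is at least $x/(5(1+x)^2)\ge10^{-3}$. A constant number of further experiments then gives the sign with error at most $0.01$. The overall success probability is at least $0.94$, and the expected Las Vegas time is $\lesssim1/\gamma$.

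**Bounding the worst-case time.** The number of experiments and $|\omega|$ are bounded independently of $H$. We may therefore replace the exponential laws by finitely supported ones and take $m$ finite, with errors that are arbitrarily small uniformly in $H$. Defer all measurements and schedule every possible experiment, controlled on its being selected. This gives an algorithm in the model of Section 2.2 with success probability at least $0.93$ and $\mathrm{LV}(H)\lesssim1/\gamma$ under the promise. Lemma 2.1 completes the proof. ∎

### 3.5 Putting everything together

**Theorem 3.11.** *For all distributions $\mu\ne\nu$ on $[-1,1]$,*
$$T^*(\mu,\nu)\asymp\tau(\mu,\nu)\asymp\inf\{T:\ T\,R(1/T)\ge1\}.$$
*Moreover, in every dimension, an algorithm of total evolution time $T$ has distinguishing advantage $\lesssim\sqrt{T/T^*(\mu,\nu)}$.*

*Proof.* Lemma 3.7 gives $T^*\gtrsim\tau$. For the converse, apply Lemma 3.10 with $\mathcal M=\{\mu\}$, $\mathcal N=\{\nu\}$ and $\gamma=1/(2\tau)$. By the law of large numbers, $\mu_H$ lies in the appropriate open set with probability tending to $1$. Hence $T^*\lesssim\tau$, and the bound on the advantage is Lemma 3.7. The second equivalence follows from Lemmas 3.2 and 3.4. ∎

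## 4 Applications

### 4.1 The averaged T-matrix decides which ensembles are hard

Let $M(\gamma)=\sup_E|\mathcal T_\nu(E+i\gamma)|$. The function $\mathcal T_\nu(z)=\int\big(h+\frac{h^2}{z-h}\big)d\nu$ is bounded and analytic on $\operatorname{Im}z\ge\gamma$, so $M$ is nonincreasing. We also have
$$G_{\delta_0}(z)-G_\nu(z)=\mathcal T_\nu(z)/z^2.\tag{11}$$

**Corollary 4.1.** *For $\nu\ne\delta_0$, we have $T^*(\delta_0,\nu)\asymp\inf\{1/\gamma:M(\gamma)\ge\gamma\}$.*

*Proof.* The variance of $p$ under the Cauchy law $\delta_0^\gamma$ has kernel $e^{-\gamma|t-s|}(1-e^{-2\gamma\min(s,t)})$. By (F4), this variance is at most $2\gamma\int L_p\,d\delta_0^\gamma$.

By (11), $|D(E)|\le M(\gamma)/(E^2+\gamma^2)$. Subtracting from $p$ its Cauchy mean does not change $B_\gamma(a,p)$, so Cauchy–Schwarz gives
$$\Big|\frac1{2\pi}\int\bar ap\,D\,dE\Big|^2\le\frac{M(\gamma)^2}{2\gamma}\int|a|^2d\delta_0^\gamma\int L_p\,d\delta_0^\gamma.\tag{12}$$
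Since $\delta_0\le2\sigma$, we obtain $\kappa(\gamma)\le2M(\gamma)^2/\gamma$. Hence $\kappa(\gamma)\ge\gamma$ implies $M(\gamma/2)\ge\gamma/2$.

Conversely, suppose that $\kappa(\gamma)\le\gamma/64$. Combine (6) with $\operatorname{Im}G_\sigma\le\operatorname{Im}G_{\delta_0}+\frac12|G_{\delta_0}-G_\nu|$. On the line $\operatorname{Im}z=2\gamma$, this gives
$$|G_{\delta_0}-G_\nu|\le\frac23\operatorname{Im}G_{\delta_0}=\frac{4\gamma}{3|z|^2}.$$
By (11), $M(2\gamma)<2\gamma$. So $M(2\gamma)\ge2\gamma$ implies $\kappa(\gamma)>\gamma/64$, and then $\tau\le64/\gamma$. Theorem 3.11 completes the proof. ∎

**Remark 4.2** (Three examples).

1. For uniform entries in $\{\pm\varepsilon\}$, we have $M(\gamma)\asymp\varepsilon^2/\gamma$, so the time is $\asymp1/\varepsilon$.
2. For the distribution of [ELZ26], a Schur complement gives $\mathcal T_\nu=z\Sigma/(z-\Sigma)$, where $\Sigma(z)=\varepsilon^2\int|b(x)|^2(z-x)^{-1}dx$. Their bump $b$ is smooth, so $\Sigma=O(\varepsilon^2)$ uniformly, and the time is $\Omega(1/\varepsilon^2)$.
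3. For $\nu=(1-q)\delta_0+q\,\mathrm{Unif}[-\frac12,\frac12]$, the sharp edges give $M(\gamma)\asymp q\log(1/\gamma)$ for small $\gamma$. For small $q$ and large dimension, the time is therefore $\asymp1/(q\log(1/q))$. With only $\Theta(1/q)$ independent entries, it is $\Omega(1/q)$ [ACC+26, Theorem 2.2].

### 4.2 Certification attains every exponent between one and two

**Corollary 4.3.** *Let $S\subseteq[-1,1]$ be compact with $0\in S$, and let $0<\varepsilon\le\frac1{144}\max_{h\in S}|h|$. Define $\gamma_*$ by $\gamma_*|S_{\gamma_*}|=\varepsilon^2$. Among Hamiltonians with spectrum in $S$, deciding whether $H=0$ or $\|H\|_2\ge\varepsilon$ with success probability $9/10$ takes time $\lesssim1/\gamma_*$ in every dimension. It requires time $\gtrsim1/\gamma_*$ when $d\ge100/\varepsilon^2$.*

*Proof.* **Upper bound.** The distributions $\nu$ on $S$ with $\int h^2d\nu\ge\varepsilon^2$ form a convex compact set $\mathcal N$. Each of them satisfies
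$$|S_\gamma|\,M(\gamma)\ge-\int_{S_\gamma}\operatorname{Im}\mathcal T_\nu(E+i\gamma)\,dE=\int\!\!\int_{S_\gamma}\frac{\gamma h^2}{(E-h)^2+\gamma^2}\,dE\,d\nu(h)\ge\frac\pi2\varepsilon^2.$$
Thus $M(\gamma_*)\ge\gamma_*$, and $\tau(\delta_0,\nu)\lesssim1/\gamma_*$ throughout $\mathcal N$. Apply Lemma 3.10 to $\{\delta_0\}$ and $\mathcal N$, with $\gamma$ a small constant multiple of $\gamma_*$.

**Lower bound.** Let $\gamma=144\gamma_*$. Since $\gamma_*\le\varepsilon$, the set $S'=\{h\in S:|h|\ge\gamma\}$ is nonempty. Put $K=S'+[-\gamma,\gamma]$. Then $|K|\ge2\gamma$ and $S_\gamma\subseteq K\cup[-2\gamma,2\gamma]$, so $|K|\ge|S_\gamma|/3$.

We use Pommerenke's extremal function for the analytic capacity of $K$ [Pom60],
$$g(z)=\tanh\Big(\frac14\int_K\frac{dx}{x-z}\Big).$$
On the upper half-plane, the argument of $\tanh$ has imaginary part in $(0,\pi/4)$, so $|g|<1$ and $\operatorname{Im}g>0$. Moreover, $g$ is real and analytic on $\mathbb R\setminus K$, and $g(z)\sim-|K|/(4z)$ at infinity. By the Herglotz representation, $g=G_m$ for a positive measure $m$ on $K$ of mass $|K|/4$.

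Move each $x\in K$ to a nearest point $x'\in S'$, and let $m'$ be the image of $m$. For $\operatorname{Im}z=\gamma$,
$$\Big|\frac1{x'-z}-\frac1{x-z}\Big|\le\frac{2\gamma}{|x-z|^2}.$$
Hence $|G_{m'}|\le|g|+2\operatorname{Im}g\le3$ on this line. It follows that $\int\gamma h^{-2}dm'\le2\operatorname{Im}G_{m'}(i\gamma)\le6$. Since $|h^{-1}-(h-i\gamma)^{-1}|\le\gamma h^{-2}$, we also have $|\int h^{-1}dm'|\le9$.

Let $\nu=\frac\gamma6h^{-2}m'+c\,\delta_0$, with $c\ge0$ chosen to give total mass $1$. Then $\nu$ is supported on $S$, and
$$\mathcal T_\nu(z)=\frac\gamma6\Big(\int\frac{dm'}h-G_{m'}(z)\Big).$$
So $M(\gamma)\le2\gamma$, and Corollary 4.1 gives $T^*(\delta_0,\nu)\gtrsim1/\gamma_*$.

On the other hand, $\int h^2d\nu=\gamma|K|/24\ge2\varepsilon^2$. By Chebyshev's inequality, $H\sim\mathcal E_d(\nu)$ has $\|H\|_2\ge\varepsilon$ except with probability at most $2/(d\varepsilon^2)\le1/50$. A certification algorithm therefore distinguishes this ensemble from zero with constant advantage, and Theorem 3.11 applies. ∎

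The statements after Result 2 follow from
$$\frac1{\gamma_*}=\frac{|S_{\gamma_*}|}{\varepsilon^2}=\frac1\varepsilon\sqrt{\frac{|S_{\gamma_*}|}{\gamma_*}}.$$
Indeed, as $\gamma\to0$ we have $|S_\gamma|\to|S|$, and $|S_\gamma|/\gamma$ stays bounded exactly when $S$ is finite. The sets $\{0\}\cup\{k^{-r}:k\ge1\}$ with $r>0$ have $\alpha=1/(1+r)$, and so realize every exponent in $(1,2)$.

### 4.3 Diagonal ensembles are hardest for every convex spectral problem

**Corollary 4.4.** *Let $\mathcal M,\mathcal N$ be nonempty, convex and weakly compact, and suppose that $T_0=\sup_{\mathcal M\times\mathcal N}T^*(\mu,\nu)$ is finite. There are weak neighborhoods of $\mathcal M$ and $\mathcal N$ such that time $\lesssim T_0$ suffices, in every dimension, to decide with success probability $9/10$ which of them contains $\mu_H$. For any choice of neighborhoods, time $\gtrsim T_0$ is necessary in all large dimensions.*

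*Proof.* The upper bound is Lemma 3.10, with $\gamma$ a small constant multiple of $1/T_0$. For the lower bound, choose a pair with $T^*(\mu,\nu)\ge T_0/2$. Samples from $\mathcal E_d(\mu)$ and $\mathcal E_d(\nu)$ satisfy the respective promises with probability tending to $1$. Apply Theorem 3.11. ∎

### 4.4 Ripples on a band do not achieve the Heisenberg limit

**Corollary 4.5.** *Fix $c>0$ and a smooth even function $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\chi(0)=1$. Let $\mu$ be uniform on $[-1,1]$, and let $d\nu=(1+\delta\chi(h)\sin kh)\,d\mu$. For large $k$ and $k^{-c}\le\delta\le1$, we have $T^*(\mu,\nu)=\Theta(k/\delta^2)$.*

*Proof.* Let $\gamma=\delta^2/k$. By Lemma 3.2 and Theorem 3.11, it suffices to show that $\kappa(\gamma)=\Theta(\gamma)$.

At $z=(\pi/2+i)/k$, the Poisson formula gives $|\operatorname{Im}D(z)|=\frac{\pi\delta}2(e^{-1-\delta^2}+o(1))$ as $k\to\infty$, while $w(z)\le\pi$. Lemma 3.3 gives $\kappa(\gamma)\gtrsim\gamma$.

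For the other direction, write $\nu-\mu=\lambda+\bar\lambda$ with $d\lambda=\frac\delta{4i}\chi e^{ikh}dh$. Then $|\lambda|\le\delta\sigma$ and $\hat\lambda(t)=\frac\delta{4i}\hat\chi(t-k)$. Let $\varphi$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[\frac34,\infty)$. Set
$$D_1(E)=-i\int e^{iEt}e^{-\gamma|t|}\varphi(t/k)\hat\lambda(t)\,dt.$$
Consider $D-D_1$, with $D$ given by (3), and $D_1+2\pi i\,d\lambda^\gamma/dE$. Each is the Fourier transform of a continuous function that is smooth away from $0$. Since $\hat\chi$ is a Schwartz function, these functions and their first two derivatives are $O((k+|t|)^{-n})$ for every $n$. Integrating by parts twice shows that both expressions are $O(k^{-n}/(1+E^2))$ for every $n$. As $w(E)\ge\gamma/(3(1+E^2))$ and $\gamma\ge k^{-2c-1}$, it follows that $|D_1|\le3\delta w$ for large $k$.

Split $B_\gamma(a,p)=\frac1{2\pi i}\int\bar apD\,dE$ according to $D=D_1+(D-D_1)$. The first part does not involve the frequencies $t\le k/2$ of $p$. In it we may thus replace $p$ by $p_{>u}$ for any $u\le k/2$. Since $\int_0^\infty N_\gamma(p_{>u})\,du=W_\gamma(p)$, some such $u$ has $N_\gamma(p_{>u})\le2W_\gamma(p)/k$. By Cauchy–Schwarz, the squared modulus of the first part is $\lesssim(\delta^2/k)N_\gamma(a)W_\gamma(p)$.

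For the second part, the proof of (12) applies with $O(k^{-n})$ in place of $M(\gamma)$. Since $\delta_0^\gamma\le3\gamma^{-2}\sigma^\gamma$, its squared modulus is $O(k^{-2n}\gamma^{-5})N_\gamma(a)W_\gamma(p)$. Taking $n$ large gives $\kappa(\gamma)=O(\gamma)$. ∎
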